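\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}

\title{A shorter way to beat a Bayesian adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian adversary attacks a machine learning model with random perturbations that favour a large loss. Ding, Jin, Latz, and Liu proposed the particle system Abram to train models against such attacks. Their main theorem states that its mean-field limit, a McKean--Vlasov process with reflection, converges exponentially fast to the optimal parameter and the associated attack distribution.

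We give a short proof of this theorem. One application of It\^o's formula bounds the error of the attack distribution by a discounted integral of the past errors of the parameter. Adding this integral to the current error gives a Lyapunov function. The proof needs no change of measure, no entropy inequality, no Harris-type theorem, and no iteration over time intervals. It also removes a boundary assumption on the loss and weakens the smallness assumption on the interaction.
\end{abstract}

\section{Introduction}\label{sec:intro}
Small, well-chosen changes to an input can alter the prediction of a neural network \citep{Goodfellow}. A common defence is to minimise the worst loss over a ball of perturbations \citep{Madry}. \citet{DJLL} replace the worst perturbation by a sample from a Gibbs distribution on that ball and call the resulting attacker a \emph{Bayesian adversary}. Their training method, \emph{Abram}, couples a gradient flow for the parameter with reflected Langevin particles that track the attack distribution. Related systems appear in maximum marginal likelihood estimation, see, e.g., \citet{Kuntz}.

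The justification of Abram has two parts. A standard coupling shows that the particles approximate a McKean--Vlasov process. The main result, \citet[Theorem~5.5]{DJLL}, then shows that this process solves the learning problem at an exponential rate.\footnote{Statement numbers refer to the arXiv version of July 2024.} The only proof of it that we know is the original one, which adapts a method of \citet{Wang}; see \citet{Butkovsky} and \citet{BRS} for earlier results on weakly nonlinear diffusions. That proof freezes the parameter at its optimum and takes the ergodicity of the frozen diffusion from Wang's Harris-type theorem. It compares the true and the frozen diffusion by Girsanov's theorem and Pinsker's inequality. In this comparison, old errors count as much as recent ones, so Gr\"onwall's inequality yields a bound that grows in time. Decay is recovered by finding one time at which the bound is a contraction and then restarting the process repeatedly.

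We use a comparison that forgets old errors. More precisely, we
\begin{itemize}
\item bound the squared total variation error by an exponentially discounted integral of the squared parameter error, by applying It\^o's formula and completing a square (Lemma~\ref{lem:memory}), and
\item deduce the theorem from a single inequality $V'\le-\eta V$ (Theorem~\ref{th:limit}).
\end{itemize}
The hypothesis of the theorem involves the mixing constants of the frozen diffusion. So that no ergodic theorem has to be quoted, we also
\begin{itemize}
\item obtain explicit mixing constants from the second derivative test (Proposition~\ref{prop:mix}).
\end{itemize}
Beyond well-posedness and It\^o's formula, the proof uses one textbook fact: a linear parabolic equation on a ball with Neumann boundary condition has a classical solution.

Several ingredients are borrowed. The frozen diffusion and the differential inequality for the parameter come from \citet{DJLL}. Comparing two processes through the backward Kolmogorov equation of one of them is classical \citep{Talay}; \citet[Appendix~A]{GMRR} recently used this method with bounded test functions to study drift errors. Controlling a gradient through the square of the solution is the usual energy estimate, and Lyapunov functions with memory are familiar from delay equations \citep{Krasovskii}. Proposition~\ref{prop:mix} is an instance of the doubling of variables, the analytic counterpart of reflection coupling, see \citet{IshiiLions}, \citet{Andrews}, and \citet{Porretta}. Our contribution is the weighted test function \eqref{eq:test}, which produces the discount, and the resulting proof.

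Section~\ref{sec:abram} recalls the model. Section~\ref{sec:chaos} briefly records the large particle limit and is not needed afterwards. The new proof is in Section~\ref{sec:long}, and Section~\ref{sec:concl} contains closing remarks.

\section{The Bayesian adversary and its particle sampler}\label{sec:abram}
Let $X:=\R^d$ be the parameter space, $B\subseteq\R^{d_Y}$ the closed ball of radius $\e\in(0,1)$ about the origin, and $\Phi:B\times X\to\R$ a continuously differentiable loss. We write $\nu(f):=\int f\,\ud\nu$. As in the analysis of \citet{DJLL}, the inverse temperature is $1$. The adversary samples from
\[
\pi(\ud\xi|\theta):=\frac{\exp(\Phi(\xi,\theta))\,\ud\xi}{\int_B\exp(\Phi(\xi',\theta))\,\ud\xi'}\qquad(\xi\in B),
\]
and the learner minimises $F(\theta):=\int_B\Phi(\xi,\theta)\,\pi(\ud\xi|\theta)$. For a probability measure $\nu$ on $B$, put
\[
G(\theta,\nu):=\nu(\nabla_\theta\Phi(\cdot,\theta))+\mathrm{Cov}_\nu\big(\Phi(\cdot,\theta),\nabla_\theta\Phi(\cdot,\theta)\big).
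\]
Differentiation under the integral sign gives $\nabla F(\theta)=G(\theta,\pi(\cdot|\theta))$.

\subsection{Mean-field limit}
Fix $\theta_0\in X$ and a probability measure $\mu_0$ on $B$. Abram is the system
\begin{equation}\label{eq:abram}
\begin{aligned}
\ud\theta^N_t&=-G(\theta^N_t,\mu^N_t)\,\ud t,\\
\ud\xi^{i,N}_t&=\nabla_\xi\Phi(\xi^{i,N}_t,\theta^N_t)\,\ud t+\sqrt2\,\ud W^i_t+n(\xi^{i,N}_t)\,\ud l^{i,N}_t\qquad(i=1,\dots,N),
\end{aligned}
\end{equation}
started from $\theta_0$ and independent samples of $\mu_0$. Here, $\mu^N_t$ is the empirical measure of the particles, the $W^i$ are independent Brownian motions, and $n(x):=-x/\norm x$ is the inner normal. The continuous, non-decreasing process $l^{i,N}$ keeps the particle in $B$ and grows only when the particle is on $\partial B$. The corresponding McKean--Vlasov process is
\begin{equation}\label{eq:limit}
\begin{aligned}
\ud\theta_t&=-G(\theta_t,\mu_t)\,\ud t,\qquad \mu_t:=\mathrm{Law}(\xi_t),\\
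\ud\xi_t&=\nabla_\xi\Phi(\xi_t,\theta_t)\,\ud t+\sqrt2\,\ud W_t+n(\xi_t)\,\ud l_t.
\end{aligned}
\end{equation}

\subsection{Assumptions}
We denote the Wasserstein-$p$ distance by $\cW_p$ and set $\norm{\nu-\tilde\nu}_\TV:=\sup_A|\nu(A)-\tilde\nu(A)|\le1$. The following are Assumptions~3.1 and~3.2 of \citet{DJLL}. Both are required for all $x,\tilde x\in B$, all $\theta,\tilde\theta\in X$, and all probability measures $\nu,\tilde\nu$ on $B$.

\begin{assumption}[Lipschitz]\label{ass:lip}
For some $L>1$,
\begin{align*}
\|\nabla_\xi\Phi(x,\theta)-\nabla_\xi\Phi(\tilde x,\tilde\theta)\|&\le L\big(\|x-\tilde x\|+\|\theta-\tilde\theta\|\big),\\
\|G(\theta,\nu)-G(\tilde\theta,\tilde\nu)\|&\le L\big(\|\theta-\tilde\theta\|+\cW_1(\nu,\tilde\nu)\big).
\end{align*}
\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:convex}
For some $\lambda>0$,
\[
\langle G(\theta,\nu)-G(\tilde\theta,\nu),\theta-\tilde\theta\rangle\ge2\lambda\|\theta-\tilde\theta\|^2.
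\]
\end{assumption}

Together, they force $2\lambda\le L$. Under Assumption~\ref{ass:lip}, the systems \eqref{eq:abram} and \eqref{eq:limit} have unique strong solutions, see \citet[Theorems~3.1, 3.2]{Adams}. Since $\xi$ has continuous paths, $t\mapsto\mu_t$ is $\cW_1$-continuous and $t\mapsto\theta_t$ is continuously differentiable.

\section{Propagation of chaos}\label{sec:chaos}
For completeness, we recall why \eqref{eq:limit} describes Abram for large $N$. The argument is the synchronous coupling of \citet{Sznitman}, as in \citet[Theorem~4.1]{DJLL}; we only condense it. Let $R_N:=\sup_\nu\E[\cW_2^2(\nu_N,\nu)]$, where $\nu_N$ is the empirical measure of $N$ independent samples from a probability measure $\nu$ on $B$.

\begin{proposition}\label{prop:chaos}
Under Assumption~\ref{ass:lip}, we have, for $t\ge0$ and $N\ge1$,
\[
\E\big[\|\theta^N_t-\theta_t\|^2+\cW_2^2(\mu^N_t,\mu_t)\big]\le(2+e^{5Lt})R_N.
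\]
\end{proposition}

By \citet[Theorem~1]{FG}, $R_N$ is $O(N^{-1/2})$ if $d_Y<4$, $O(N^{-1/2}\log(1+N))$ if $d_Y=4$, and $O(N^{-2/d_Y})$ if $d_Y>4$. \citet{DJLL} quote that theorem without the logarithm at $d_Y=4$; we claim only the rates that it provides.

\begin{proof}
Let $\xi^i$ solve the second equation of \eqref{eq:limit} with the initial value and Brownian motion of $\xi^{i,N}$. The $\xi^i_t$ are independent with law $\mu_t$. Hence, the $\cW_2$-distance $\rho_t$ between their empirical measure and $\mu_t$ satisfies $\E[\rho_t^2]\le R_N$. Put $p_t:=\|\theta^N_t-\theta_t\|$ and $q_t:=(N^{-1}\sum_i\|\xi^{i,N}_t-\xi^i_t\|^2)^{1/2}$, so that $\cW_2(\mu^N_t,\mu_t)\le q_t+\rho_t$. The noise cancels in $\xi^{i,N}-\xi^i$, and the reflection can only decrease $q_t$, since $\ip{n(x),x-y}\le0$ for $x\in\partial B$ and $y\in B$. Thus, $z_t:=p_t^2+q_t^2$ satisfies $z_0=0$ and
\[
\ud z_t\le\big(2Lp_t(p_t+q_t+\rho_t)+2Lq_t(p_t+q_t)\big)\ud t\le(5Lz_t+L\rho_t^2)\,\ud t.
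\]
Therefore, $\E[z_t]\le e^{5Lt}R_N/5$. The quantity to be bounded is at most $\E[2z_t+2\rho_t^2]$.
\end{proof}

\section{Longtime behaviour}\label{sec:long}
We first check that the learning problem has a solution.

\begin{proposition}\label{prop:min}
Under Assumptions~\ref{ass:lip} and~\ref{ass:convex}, $F$ attains its minimum.
\end{proposition}
\begin{proof}
As $B$ is compact, $M:=\sup_\nu\norm{G(0,\nu)}$ is finite. By Assumption~\ref{ass:convex},
\[
F(\theta)-F(0)=\int_0^1\ip{G(s\theta,\pi(\cdot|s\theta)),\theta}\ud s\ge\lambda\norm\theta^2-M\norm\theta.
\]
So the continuous function $F$ tends to infinity with $\norm\theta$.
\end{proof}

Fix a minimiser $\theta_*$ and write $\pi_*:=\pi(\cdot|\theta_*)$ and $b:=\nabla_\xi\Phi(\cdot,\theta_*)$. Then $G(\theta_*,\pi_*)=0$. Let $(P_t)_{t\ge0}$ be the semigroup of the \emph{frozen diffusion}, that is, of the second equation in \eqref{eq:limit} with $\theta_t$ replaced by $\theta_*$. We call $C,\delta>0$ \emph{mixing constants} if
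\begin{equation}\label{eq:mix}
\norm{\nu P_t-\pi_*}^2_\TV\le Ce^{-\delta t}\norm{\nu-\pi_*}^2_\TV
\end{equation}
for all $t\ge0$ and all probability measures $\nu$ on $B$. Taking $t=0$ shows that $C\ge1$. Proposition~\ref{prop:mix} below provides one such pair, but any pair may be used in what follows.

\begin{assumption}[Weak interaction]\label{ass:small}
There are mixing constants $C,\delta$ and an $\ell\ge0$ with $4CL^2\ell^2<\lambda^2\delta$ such that, for all probability measures $\nu$ on $B$,
\[
\norm{G(\theta_*,\nu)-G(\theta_*,\pi_*)}\le\ell\norm{\nu-\pi_*}_\TV.
\]
\end{assumption}

\citet[Assumption~5.3]{DJLL} require this Lipschitz bound for every parameter and every pair of measures, with
\[
\ell=\frac{(\delta\land\lambda)\sqrt\lambda\,e^{-t_0}}{4\sqrt2\,CL}\land\frac{\sqrt\lambda}{\sqrt2\,L},\qquad t_0=\frac{\log(4C)}{\delta\land\lambda},
\]
and $C,\delta$ as in \eqref{eq:mix}. Since $(\delta\land\lambda)^2\le\delta\lambda$ and $C\ge1$, their $\ell$ satisfies $32CL^2\ell^2\le e^{-2t_0}\lambda^2\delta$. So their assumption implies ours, and the next theorem contains their Theorem~5.5. Their Assumption~5.2, that $\ip{\nabla_\xi\Phi,n}=0$ on $\partial B$, is not needed.

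\begin{theorem}\label{th:limit}
Under Assumptions~\ref{ass:lip}, \ref{ass:convex}, and~\ref{ass:small}, every solution of \eqref{eq:limit} satisfies
\[
\norm{\theta_t-\theta_*}^2+\norm{\mu_t-\pi_*}^2_\TV\le\tilde C\Big(\norm{\theta_0-\theta_*}^2+\norm{\mu_0-\pi_*}^2_\TV\Big)e^{-\eta t}\qquad(t\ge0),
\]
where
\[
\tilde C:=\frac{4CL^2}{\lambda},\qquad\eta:=\lambda\land\Big(\frac\delta2-\frac{2CL^2\ell^2}{\lambda^2}\Big)>0.
\]
\end{theorem}

We work with the class $\cD$ of smooth functions $f:B\to[0,1]$ that equal $1$ near $\partial B$. For every probability measure $\nu$ on $B$,
\begin{equation}\label{eq:dual}
\norm{\nu-\pi_*}_\TV=\sup_{f\in\cD}\big(\nu(f)-\pi_*(f)\big).
\end{equation}
Indeed, since $\pi_*(\partial B)=0$, the maximum of $\pi_*(A)-\nu(A)$ is attained at a Borel subset $A$ of the open ball, and its indicator is a limit in $L^1(\nu+\pi_*)$ of functions $1-f$ with $f\in\cD$.

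The textbook fact that we use is the following, see \citet[Chapter~IV, Theorem~5.3]{LSU}. For a Lipschitz vector field $b$ and $f\in\cD$, the problem
\begin{equation}\label{eq:kolm}
\partial_tU=\Delta U+\ip{b,\nabla U}\ \text{ in }B,\qquad\ip{\nabla U,n}=0\ \text{ on }\partial B,\qquad U_0=f
\end{equation}
has a solution that lies in $C^{1,2}([0,T]\times B)$ for every $T>0$. It\^o's formula identifies it as $U_t=P_tf$. We need no bound on its derivatives.

The next proposition shows that mixing constants exist. It plays no other part in the proof of the theorem.

\begin{proposition}\label{prop:mix}
Under Assumption~\ref{ass:lip}, \eqref{eq:mix} holds with $C=4$ and $\delta=2L^2e^{-2L}$.
\end{proposition}
\begin{proof}
Let $f\in\cD$, $U_t:=P_tf$, $\kappa:=L^2e^{-2L}$, and $\psi(r):=2-e^{-Lr}\in[1,2)$. We claim that
\[
H(t,x,y):=U_t(x)-U_t(y)-e^{-\kappa t}\psi(\norm{x-y})\le0.
\]
Otherwise, $H$ has a positive maximum over some $[0,T]\times B\times B$, say at $(t,x,y)$. As $\psi\ge1$, we have $t>0$ and $r:=\norm{x-y}>0$. Neither point lies on $\partial B$: to first order, moving it along the inner normal would leave $U_t$ unchanged and strictly decrease $r$, and so increase $H$.

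Hence, $\nabla U_t(x)=\nabla U_t(y)=e^{-\kappa t}\psi'(r)\omega$, where $\omega:=(x-y)/r$. Extend $\omega$ to an orthonormal basis $\omega,\omega_2,\dots,\omega_{d_Y}$. The second derivatives of $H$ in the directions $(\omega,-\omega)$ and $(\omega_j,\omega_j)$ are non-positive. Adding them gives $\Delta U_t(x)-\Delta U_t(y)\le4e^{-\kappa t}\psi''(r)$. Using \eqref{eq:kolm} and $r\le2$, we reach the contradiction
\[
0\le e^{\kappa t}\partial_tH\le4\psi''(r)+Lr\psi'(r)+\kappa\psi(r)<-(4-r)L^2e^{-Lr}+2\kappa\le0.
\]
Thus, $\max U_t-\min U_t\le2e^{-\kappa t}$. Moreover, $\frac{\ud}{\ud t}\pi_*(U_t)$ is a multiple of $\int_B\mathrm{div}(e^{\Phi(x,\theta_*)}\nabla U_t(x))\,\ud x=0$. Therefore,
\[
\nu P_t(f)-\pi_*(f)=\nu(U_t)-\pi_*(U_t)\le2e^{-\kappa t}\norm{\nu-\pi_*}_\TV,
\]
and \eqref{eq:dual} completes the proof.
\end{proof}

We come to the main estimate. Write $a_t:=\norm{\theta_t-\theta_*}$ and $v_t:=\norm{\mu_t-\pi_*}_\TV$ for the two errors, and define the discounted memory
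\[
m_t:=e^{-\delta t/2}v_0^2+L^2\int_0^te^{-\delta(t-s)/2}a_s^2\,\ud s.
\]
To bound $v_t$, we would like to test $\mu_s$ against $u_s=P_{t-s}f-\pi_*(f)$. This leaves an error that is linear in $\nabla u_s$. Subtracting a multiple of $u_s^2$ from the test function produces a negative term that is quadratic in $\nabla u_s$ and absorbs this error. In the distant past, $u_s$ is exponentially small. We can therefore take the multiple exponentially large, which makes the cost of the absorption exponentially small.

\begin{lemma}\label{lem:memory}
Under Assumption~\ref{ass:lip}, and for any mixing constants $C,\delta$, we have $v_t^2\le4Cm_t$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Fix $t$ and $f\in\cD$. It suffices to show that
\begin{equation}\label{eq:goal}
\mu_t(f)-\pi_*(f)\le\sqrt C\,(\sigma+m_t/\sigma)\qquad(\sigma>0),
\end{equation}
since we can then take the infimum over $\sigma$ and use \eqref{eq:dual}. For $\sigma>1$, the right-hand side exceeds $1$, so let $\sigma\le1$. For $s\in[0,t]$, set
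\begin{equation}\label{eq:test}
u_s:=P_{t-s}f-\pi_*(f),\qquad w_s:=\sqrt C\,e^{-\delta(t-s)/2},\qquad\varphi_s:=u_s-\frac{\sigma u_s^2}{2w_s}.
\end{equation}
Applying \eqref{eq:mix} to Dirac masses and to $\mu_0$ gives $|u_s|\le w_s$ and $\mu_0(u_0)\le w_0v_0$.

Let $\cA:=\partial_s+\Delta+\ip{\nabla_\xi\Phi(\cdot,\theta_s),\nabla}$. In It\^o's formula for $\varphi_s(\xi_s)$, the reflection term vanishes because $\ip{\nabla\varphi_s,n}=0$ on $\partial B$, and the stochastic integral has a bounded integrand. Hence,
\begin{equation}\label{eq:ito}
\mu_t(\varphi_t)=\mu_0(\varphi_0)+\int_0^t\mu_s(\cA\varphi_s)\,\ud s.
\end{equation}
The drift error $\beta_s:=\nabla_\xi\Phi(\cdot,\theta_s)-b$ satisfies $\norm{\beta_s}\le La_s$, and $\cA u_s=\ip{\beta_s,\nabla u_s}$ by \eqref{eq:kolm}. Using $\cA(u_s^2)=2u_s\cA u_s+2\norm{\nabla u_s}^2$ and completing the square, we obtain
\begin{align*}
\cA\varphi_s&=\Big(1-\frac{\sigma u_s}{w_s}\Big)\ip{\beta_s,\nabla u_s}-\frac{\sigma}{w_s}\norm{\nabla u_s}^2+\frac{\sigma u_s^2}{2w_s^2}\,w_s'\\
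&\le2La_s\norm{\nabla u_s}-\frac\sigma{w_s}\norm{\nabla u_s}^2+\frac\sigma2w_s'
\ \le\ \frac{L^2}{\sigma}w_sa_s^2+\frac\sigma2w_s'.
\end{align*}
We insert this into \eqref{eq:ito}. Since $\varphi_t\ge f-\pi_*(f)-\sigma w_t/2$ and $\varphi_0\le u_0$,
\[
\mu_t(f)-\pi_*(f)\le\sigma w_t+w_0\Big(v_0-\frac\sigma2\Big)+\frac{L^2}\sigma\int_0^tw_sa_s^2\,\ud s.
\]
As $v_0-\sigma/2\le v_0^2/\sigma$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
We use $G(\theta_*,\pi_*)=0$, Assumptions~\ref{ass:convex} and~\ref{ass:small}, and then Lemma~\ref{lem:memory}:
\begin{align*}
(a_t^2)'&=-2\ip{\theta_t-\theta_*,G(\theta_t,\mu_t)-G(\theta_*,\mu_t)}-2\ip{\theta_t-\theta_*,G(\theta_*,\mu_t)-G(\theta_*,\pi_*)}\\
&\le-4\lambda a_t^2+2\ell a_tv_t\ \le\ -2\lambda a_t^2+\frac{\ell^2}{2\lambda}v_t^2\ \le\ -2\lambda a_t^2+\frac{2C\ell^2}{\lambda}m_t.
\end{align*}
Since $m_t'=L^2a_t^2-\delta m_t/2$, the function $V_t:=a_t^2+\lambda L^{-2}m_t$ satisfies
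\[
V_t'\le-\lambda a_t^2-\Big(\frac\delta2-\frac{2CL^2\ell^2}{\lambda^2}\Big)\frac{\lambda}{L^2}m_t\le-\eta V_t.
\]
Finally, Lemma~\ref{lem:memory}, $m_0=v_0^2$, and $\lambda\le L^2$ give
\[
a_t^2+v_t^2\le a_t^2+4Cm_t\le\tilde CV_t\le\tilde CV_0e^{-\eta t}\le\tilde C(a_0^2+v_0^2)e^{-\eta t}.\qedhere
\]
\end{proof}

As in \citet{DJLL}, uniqueness of the minimiser follows. If $\theta'$ is any minimiser, Proposition~\ref{prop:mix} applied at $\theta'$ shows that $\pi(\cdot|\theta')$ is invariant for the diffusion frozen there. So $(\theta_t,\mu_t)\equiv(\theta',\pi(\cdot|\theta'))$ solves \eqref{eq:limit}, and the theorem forces $\theta'=\theta_*$.

The explicit mixing constants also make the hypothesis easy to check.

\begin{example}[Small attacks]
Let Assumptions~\ref{ass:lip} and~\ref{ass:convex} be satisfied. Since $\cW_1(\nu,\tilde\nu)\le2\e\norm{\nu-\tilde\nu}_\TV$, we may take $\ell=2\e L$. With the constants of Proposition~\ref{prop:mix}, Assumption~\ref{ass:small} reads $32\e^2L^2<\lambda^2e^{-2L}$. Thus, Theorem~\ref{th:limit} applies whenever $\e\le\lambda e^{-L}/(6L)$, whatever the dimensions $d$ and $d_Y$.
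\end{example}

\section{Conclusions}\label{sec:concl}
We have proved the exponential convergence of the mean-field limit of Abram with one test function and one Lyapunov function. The simplification comes from using the mixing of the frozen diffusion inside the perturbation estimate, so that this estimate is useful for all times. The same choice removes the factor $e^{-t_0}$ from the admissible interaction strength. Strong convexity and weak interaction are still assumed, so the result, like the original one, does not cover deep neural networks.

\end{document}
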